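\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\kl}[2]{\mathsf{KL}(#1\:\Vert\:#2)}
\renewcommand{\paragraph}[1]{\par\medskip\textbf{#1}}

\title{A Probability Flow for the Kullback-Leibler Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The error of a learned probability flow for the Fokker-Planck equation is usually estimated by differentiating a Kullback-Leibler (KL) divergence under the integral sign and integrating by parts. In this way, Boffi and Vanden-Eijnden bounded the divergence by one half of a self-consistent score matching loss. Here, we prove their theorem by an argument in which neither step occurs. If $\rho$ is the learned density and $\rho^*$ the exact one, then $\rho\log(\rho/\rho^*)+\rho^*$ is positive. It is transported by a combination of the two velocity fields with bounded coefficients, and its source term is a difference of two squares. The theorem then follows from a change of variables. The proof uses no cutoff, approximation, decay estimate, or stochastic calculus, and the diffusion matrix may be degenerate. It gives an exact identity, and with it the optimal constant $1/4$.
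\end{abstract}

\maketitle

\section{Introduction}
The density of a diffusion process on a domain $\Omega\subseteq\R^d$ obeys a Fokker-Planck equation
\begin{equation}
\tag{FPE}\label{eq:fpe}
\partial_t\rho_t^*+\nabla\cdot(b_t\rho_t^*-D_t\nabla\rho_t^*)=0,
\end{equation}
with drift $b_t(x)$ and symmetric positive semidefinite diffusion matrix $D_t(x)$. This is a continuity equation with velocity $v_t^*=b_t-D_ts_t^*$, where $s_t^*=\nabla\log\rho_t^*$ is the score. Score-based transport modeling (SBTM), due to Boffi and Vanden-Eijnden~\cite{BV}, replaces the unknown score by a model $s_t$ and solves
\begin{equation}
\tag{TE}\label{eq:te}
\partial_t\rho_t+\nabla\cdot(\rho_tv_t)=0,\qquad v_t=b_t-D_ts_t,\qquad \rho_0=\rho_0^*.
\end{equation}
The main theorem of that paper~\cite[Proposition~1]{BV} is the estimate
\begin{equation}
\label{eq:bv}
\frac{d}{dt}\kl{\rho_t}{\rho_t^*}\le\frac12\int_\Omega|s_t-\nabla\log\rho_t|_{D_t}^2\,\rho_t\,dx,
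\qquad |z|_D^2=z\cdot Dz.
\end{equation}
It says that a model which agrees with the score of its own output must be accurate.

\paragraph{The analytic difficulty.}
The derivation of~\eqref{eq:bv} in~\cite{BV} is a short formal calculation. It moves $d/dt$ inside an integral and integrates by parts twice, taking for granted that the integrals converge and that the boundary terms vanish. These integrals involve $\log(\rho_t/\rho_t^*)$ and its gradient, whose control is the purpose of the theorem. Complete proofs of estimates of this kind have relied on approximation arguments or on stochastic analysis.

\paragraph{A third flow.}
For a nonnegative density that is transported by a flow, these questions do not arise. Its mass can be computed along trajectories, and Tonelli's theorem permits every exchange of integrals. We show that the integrand of the KL divergence becomes such a density once $\rho_t^*$ is added to it.

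\subsection{Contributions}
\begin{itemize}
\item We give a complete proof of~\eqref{eq:bv} from the product rule and one change of variables. The new ingredient is the choice of density and velocity in~\eqref{eq:Ew}.
\item We obtain the bound from an identity that needs no integrability hypothesis. It carries the constant $1/4$, which is familiar from related entropy estimates and cannot be lowered.
\item We add two supplements, on which the main proof does not depend. One recovers the variational principles of~\cite{BV}. The other extends the bound on $\R^d$ to models $s_t$ of arbitrary growth.
\end{itemize}

\subsection{Notation and assumptions}
\label{sec:assumptions}
Fix $T<\infty$ and an open set $\Omega\subseteq\R^d$. We write $g_t=\nabla\log\rho_t$, and we drop the arguments $t$ and $x$ when they are clear. Our setting is the following.
\begin{itemize}
\item[(A1)] The solutions $\rho^*$ and $\rho$ of~\eqref{eq:fpe} and~\eqref{eq:te} are positive probability densities of class $C^1$ on $[0,T]\times\Omega$. The fields $b,D,s,s^*$ and their first derivatives in $x$ are continuous.
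\item[(A2)] There is a constant $C$ such that $|v_t(x)|+|v_t^*(x)|\le C(1+|x|)$.
\item[(A3)] If $\Omega\ne\R^d$, no trajectory of $v$ or $v^*$ leaves $\Omega$, forward or backward in time. Both fields have continuous extensions to $[0,T]\times\R^d$ that are Lipschitz in $x$ on bounded sets, uniformly in $t$.
\end{itemize}
These conditions spell out the classical setting of~\cite{BV}. There, $b$ and $D$ are bounded and $s^*$ is globally Lipschitz, which gives (A2) for $v^*$. Equation~\eqref{eq:te} is solved in~\cite[Appendix~A]{BV} for $v$ of class $C^2$ and globally Lipschitz, which gives (A2) for $v$ and the properties of $\rho$ in (A1). No boundary condition is stated in~\cite{BV}, but the flows are used as invertible maps of $\Omega$, and (A3) is our precise form of that requirement. We assume nothing about the regularity of $\partial\Omega$, the rank of $D$, or the moments and entropies of the densities.

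\section{Related work}
\paragraph{Score-based transport modeling.}
The closest work is~\cite{BV}. We take from it the statement of the theorem and the expression $(s^*-s)\cdot D(g-s^*)$ for the rate of entropy production. Shen et al.~\cite{Shen} obtained a related bound at the same time, with a loss that involves higher derivatives. The calculation of~\cite{BV} has since been adapted to mean-field equations~\cite{LWX} and to sampling~\cite{ISH}.

\paragraph{Entropy estimates for diffusions.}
Equation~\eqref{eq:te} can be read as~\eqref{eq:fpe} with the perturbed drift $b+D(g-s)$. Hence~\eqref{eq:bv} belongs to a known family of estimates, in which the constant $1/4$ is the one given by Girsanov's formula. Bogachev, R\"ockner and Shaposhnikov~\cite{BRS} prove such an estimate for rough coefficients and nondegenerate diffusion. Lacker and Le~Flem~\cite[Lemma~3.1]{LL} give a rigorous version for constant nondegenerate noise, under integrability conditions on the drifts.

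The shortest complete argument we know that allows degenerate diffusion is that of Qian, Ren and Wang~\cite[Theorem~2.1]{QRW}, whose bound is stated with the supremum norm of the perturbation. It uses the variational formula for the KL divergence, regularity of the backward Kolmogorov equation, and It\^o's formula for the perturbed stochastic equation, which is assumed to be well posed. We need none of these. On the other hand, we treat only classical solutions, as does~\cite{BV}.

\paragraph{Local entropy balances.}
Pointwise identities for convex functions of the ratio of two solutions are standard; see Michel, Mischler and Perthame~\cite{MMP}. Constantin and Iyer~\cite{CI} and Fontbona and Jourdain~\cite{FJ} study entropy dissipation along stochastic trajectories. For hyperbolic conservation laws, the idea of bounding the relative entropy flux by the relative entropy goes back to Dafermos~\cite{Daf} and DiPerna~\cite{DiP}, and Leger~\cite{Leg} uses the quotient of the two as a velocity. Our velocity is a quotient of this kind. Our observation is that a suitable normalization of the entropy gives this quotient a global flow.

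\section{Methodology}
\subsection{Transporting the divergence}
We compare three quantities with values in $[0,\infty]$: the error $K(t)=\kl{\rho_t}{\rho_t^*}$, and the loss and remainder
\[
L(t)=\int_\Omega|s_t-g_t|_{D_t}^2\,\rho_t\,dx,\qquad
R(t)=\int_\Omega\Big|s_t^*-\frac{s_t+g_t}{2}\Big|_{D_t}^2\,\rho_t\,dx .
\]
Our main result is proved in Appendix~\ref{app:main}.

\begin{proposition}[Balance of the KL divergence]
\label{prop:main}
Assume \textup{(A1)--(A3)}. For all $0\le t_0\le t\le T$,
\begin{equation}
\label{eq:identity}
K(t)+\int_{t_0}^tR(\tau)\,d\tau=K(t_0)+\frac14\int_{t_0}^tL(\tau)\,d\tau .
\end{equation}
In particular, $K(T)\le\frac14\int_0^TL\,dt$. If this integral is finite, then $K$ is absolutely continuous and
\begin{equation}
\label{eq:rate}
\frac{d}{dt}\kl{\rho_t}{\rho_t^*}\le\frac14\int_\Omega|s_t-\nabla\log\rho_t|_{D_t}^2\,\rho_t\,dx
\end{equation}
for almost every $t$. Moreover,~\eqref{eq:rate} then holds for the upper derivative at every $t$ where $L$ is continuous.
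\end{proposition}

The proof rests on the density and velocity
\begin{equation}
\label{eq:Ew}
E=\rho\log\frac{\rho}{\rho^*}+\rho^*,\qquad
w=v+\lambda\,(v-v^*),\qquad \lambda=\frac{\rho-\rho^*}{E}.
\end{equation}
The function $E$ is positive and has mass $K+1$. Whatever the values of the two densities, $|\lambda|\le2$, so $w$ has a global flow. The product rule gives
\begin{equation}
\label{eq:local}
\partial_tE+\nabla\cdot(Ew)=\frac14|s-g|_D^2\,\rho-\Big|s^*-\frac{s+g}{2}\Big|_D^2\,\rho ,
\end{equation}
and~\eqref{eq:identity} is the mass balance for this equation.

\paragraph{Why add $\rho^*$?}
Neither of the usual integrands for the KL divergence has a usable velocity. The function $\rho\log(\rho/\rho^*)$ changes sign where $\rho=\rho^*$, while its flux need not vanish there. The nonnegative function $\rho\log(\rho/\rho^*)-\rho+\rho^*$ vanishes to second order in $\rho-\rho^*$, while its flux in general vanishes only to first order. In both cases the quotient of flux by density is singular. By contrast, $E$ dominates a multiple of each density.

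\paragraph{What is simplified?}
The algebra behind~\eqref{eq:local} is the cancellation found in~\cite{BV}, and it has about the same length. Indeed, if one grants at some time $t$ the formal steps used there, integrating~\eqref{eq:local} over $\Omega$ gives~\eqref{eq:rate} at that time. The saving is in the analysis, because those steps no longer have to be assumed or justified. Finiteness of $K$ and its differentiability almost everywhere come out as conclusions.

\subsection{Consequences and an extension}
The variational principles in~\cite[Propositions~2 and~3]{BV} follow quickly. Call $s$ admissible if (A1)--(A3) hold, and let $X_t$ be the flow of $v$ with $X_0(x)=x$.

\begin{proposition}[Consistency of SBTM]
\label{prop:sbtm}
Let $s$ be admissible and put $G_t=g_t\circ X_t$. Then $\rho_t=X_t\sharp\rho_0$ and
\begin{equation}
\label{eq:lagr}
\kl{X_T\sharp\rho_0}{\rho_T^*}\le\frac14\int_0^T\!\!\int_\Omega|s_t(X_t)-G_t|_{D_t(X_t)}^2\,\rho_0\,dx\,dt .
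\end{equation}
If $v$ has continuous second derivatives in $x$, then
\[
\dot G_t=-[\nabla v_t(X_t)]^\T G_t-(\nabla\nabla\cdot v_t)(X_t).
\]
Furthermore, $\rho=\rho^*$ and $Ds=Ds^*$ in each of the following cases:
\begin{itemize}
\item[(i)] $s$ minimizes the right-hand side of~\eqref{eq:lagr} among admissible models;
\item[(ii)] for every $t$, the field $s_t$ attains a finite minimum of $\int_\Omega(|u|_{D_t}^2+2\nabla\cdot(D_tu))\rho_t\,dx$ over $C^1$ fields $u$.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:sbtm}. If $s$ grows so fast that (A2) fails, $v$ need not have a flow, but~\eqref{eq:te} may still have a classical solution. The bound survives in this case, at the price of a truncation argument that we give in Appendix~\ref{app:growth}.

\begin{proposition}[Models of arbitrary growth]
\label{prop:growth}
Let $\Omega=\R^d$. Assume \textup{(A1)}, that $D$ is bounded, and that $|v_t^*(x)|\le C(1+|x|)$. Then $K(t)\le K(t_0)+\frac14\int_{t_0}^tL\,d\tau$ for all $0\le t_0\le t\le T$. If $L$ is integrable,~\eqref{eq:rate} holds for almost every $t$.
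\end{proposition}

\section{An exactly solvable example}
\paragraph{Setup.}
Take $\Omega=\R$, $b=0$, $D=1$, and $\rho_0=\mathsf N(0,1)$, so that $\rho_t^*=\mathsf N(0,c_t)$ with $c_t=1+2t$. The model $s_t(x)=-(x-t)/c_t-1$ has the flow $X_t(x)=t+\sqrt{c_t}\,x$. Hence $\rho_t=\mathsf N(t,c_t)$.

\paragraph{Results.}
Here $L(t)=1$, $R(t)=1/(4c_t^2)$, and $K(t)=t^2/(2c_t)$. Identity~\eqref{eq:identity} on $[0,T]$ reads
\[
\frac{T^2}{2(1+2T)}+\frac{T}{4(1+2T)}=\frac T4 .
\]
The ratio $K(T)/\int_0^TL\,dt$ tends to $1/4$ as $T\to\infty$, so the constant in Proposition~\ref{prop:main} is optimal.

\section{Outlook and conclusions}
The error bound for SBTM is the mass balance of a single positive density. The structure of the Fokker-Planck equation enters only when the source is written as a difference of squares. The rest of the argument applies to any two continuity equations with positive classical solutions whose velocities satisfy (A2) and (A3). It may therefore be useful in other settings where a KL divergence is differentiated formally.

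\begin{thebibliography}{99}
\bibitem{BV} N.~M. Boffi and E.~Vanden-Eijnden. Probability flow solution of the Fokker-Planck equation. arXiv:2206.04642.
\bibitem{BRS} V.~I. Bogachev, M.~R\"ockner, and S.~V. Shaposhnikov. Distances between transition probabilities of diffusions and applications to nonlinear Fokker-Planck-Kolmogorov equations. \emph{J. Funct. Anal.} 271 (2016), 1262--1300.
\bibitem{Bony} J.-M. Bony. Principe du maximum, in\'egalit\'e de Harnack et unicit\'e du probl\`eme de Cauchy pour les op\'erateurs elliptiques d\'eg\'en\'er\'es. \emph{Ann. Inst. Fourier} 19 (1969), 277--304.
\bibitem{CI} P.~Constantin and G.~Iyer. Stochastic Lagrangian transport and generalized relative entropies. arXiv:math/0608797.
\bibitem{Daf} C.~M. Dafermos. The second law of thermodynamics and stability. \emph{Arch. Rational Mech. Anal.} 70 (1979), 167--179.
\bibitem{DiP} R.~J. DiPerna. Uniqueness of solutions to hyperbolic conservation laws. \emph{Indiana Univ. Math. J.} 28 (1979), 137--188.
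\bibitem{FJ} J.~Fontbona and B.~Jourdain. A trajectorial interpretation of the dissipations of entropy and Fisher information for stochastic differential equations. arXiv:1107.3300.
\bibitem{Har} P.~Hartman. \emph{Ordinary Differential Equations}. Wiley, 1964.
\bibitem{ISH} V.~Ilin, P.~Sushko, and J.~Hu. Score-based deterministic density sampling. arXiv:2504.18130.
\bibitem{LL} D.~Lacker and L.~Le~Flem. Sharp uniform-in-time propagation of chaos. arXiv:2205.12047.
\bibitem{Leg} N.~Leger. $L^2$ stability estimates for shock solutions of scalar conservation laws using the relative entropy method. arXiv:0911.3940.
\bibitem{LWX} J.~Lu, Y.~Wu, and Y.~Xiang. Score-based transport modeling for mean-field Fokker-Planck equations. arXiv:2305.03729.
\bibitem{MMP} P.~Michel, S.~Mischler, and B.~Perthame. General relative entropy inequality: an illustration on growth models. \emph{J. Math. Pures Appl.} 84 (2005), 1235--1260.
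\bibitem{QRW} Z.~Qian, P.~Ren, and F.-Y. Wang. Entropy estimate for degenerate SDEs with applications to nonlinear kinetic Fokker-Planck equations. arXiv:2308.16373.
\bibitem{Shen} Z.~Shen et al. Self-consistency of the Fokker-Planck equation. arXiv:2206.00860.
\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Some facts about flows}
Let $w$ be a vector field on $[0,T]\times\Omega$ with $w$ and $\nabla w$ continuous. We call $w$ \emph{complete} if the trajectory through every point $(t,x)$ exists in $\Omega$ on all of $[0,T]$. On $\R^d$, a field of linear growth is complete by Gr\"onwall's inequality.

We use one textbook fact~\cite[Chapter~V]{Har}. The flow $Y_t$ of a complete field, with $Y_0(x)=x$, consists of $C^1$ diffeomorphisms of $\Omega$. It satisfies $\partial_t\nabla Y_t=\nabla w_t(Y_t)\nabla Y_t$, and the Jacobian $j_t=\det\nabla Y_t>0$ obeys Liouville's formula $\partial_tj_t=(\nabla\cdot w_t)(Y_t)\,j_t$.

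\subsection{Mass balance}
\begin{lemma}
\label{lem:mass}
Let $w$ be complete, let $E\ge0$ be $C^1$, and let $P,Q\ge0$ be continuous. If $\partial_tE+\nabla\cdot(Ew)=P-Q$, then for $0\le t_0\le t\le T$ we have, in $[0,\infty]$,
\[
\int_\Omega E_t\,dx+\int_{t_0}^t\!\!\int_\Omega Q\,dx\,d\tau=\int_\Omega E_{t_0}\,dx+\int_{t_0}^t\!\!\int_\Omega P\,dx\,d\tau .
\]
\end{lemma}
\begin{proof}
By the chain rule and Liouville's formula,
\begin{equation}
\label{eq:char}
\partial_t\big[E_t(Y_t)\,j_t\big]+Q_t(Y_t)\,j_t=P_t(Y_t)\,j_t .
\end{equation}
Integrate over $[t_0,t]$ at fixed $x$ and move $E_{t_0}(Y_{t_0})j_{t_0}$ to the right. All four terms are now nonnegative. Integrate over $x\in\Omega$, apply Tonelli's theorem, and change variables in each term.
\end{proof}

\subsection{Domains with boundary}
The next lemma is needed only when $\Omega\ne\R^d$. Its proof is the nearest-point argument of Bony~\cite{Bony}.
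\begin{lemma}
\label{lem:domain}
Assume \textup{(A1)--(A3)} with $\Omega\neq\R^d$. If $\lambda$ is $C^1$ and $|\lambda|\le2$, then $w=v+\lambda(v-v^*)$ is complete.
\end{lemma}
\begin{proof}
By (A2), a trajectory $x_t$ of $w$ stays bounded. It remains to bound $\delta_t=\operatorname{dist}(x_t,\Omega^c)$ away from zero. Fix $t\in(0,T)$ in its interval of existence, let $y\in\Omega^c$ be a point nearest to $x_t$, and let $u$ be $v$ or $v^*$. By (A3), the trajectory of $u$ through $(t,y)$ stays in $\Omega^c$. Its distance to the fixed point $x_t$ is therefore minimal at time $t$, which gives $(x_t-y)\cdot u_t(y)=0$. Hence $|(x_t-y)\cdot u_t(x_t)|\le\ell\delta_t^2$, where $\ell$ is a Lipschitz constant for both fields on a sufficiently large ball.

The Lipschitz function $\tau\mapsto\delta_\tau^2$ lies below $|x_\tau-y|^2$ and touches it at $\tau=t$. Thus, for almost every $t$,
\[
\Big|\frac{d}{dt}\delta_t^2\Big|=2\,|(x_t-y)\cdot w_t(x_t)|\le10\,\ell\,\delta_t^2 .
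\]
Gr\"onwall's inequality gives the required lower bound in both directions of time.
\end{proof}

\section{Proofs of the propositions}
\subsection{Balance of the KL divergence}
\label{app:main}
\begin{proof}[Proof of Proposition~\ref{prop:main}]
Put $r=\rho/\rho^*$ and define $E,w,\lambda$ by~\eqref{eq:Ew}. Since $r\log r\ge r-1$ and $r\log r\ge-1/e$, we have $E\ge\max(\rho,\rho^*/2)$, and hence $|\lambda|\le2$. So $w$ is complete, by linear growth if $\Omega=\R^d$ and by Lemma~\ref{lem:domain} otherwise. From the definitions,
\[
\partial_tE=(1+\log r)\,\partial_t\rho+(1-r)\,\partial_t\rho^*,\qquad
Ew=(1+\log r)\,\rho v+(1-r)\,\rho^*v^*.
\]
In $\partial_tE+\nabla\cdot(Ew)$, the two continuity equations cancel every term except those in which $\nabla$ falls on $1+\log r$ or $1-r$. Using $\rho^*\nabla r=\rho\nabla\log r$, we find
\begin{align*}
\partial_tE+\nabla\cdot(Ew)&=\rho\,(v-v^*)\cdot\nabla\log r=\rho\,(s^*-s)\cdot D(g-s^*)\\
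&=\rho\,\Big|\frac{g-s}{2}\Big|_D^2-\rho\,\Big|s^*-\frac{s+g}{2}\Big|_D^2 .
\end{align*}
Because $\int_\Omega E_t\,dx=K(t)+1$, Lemma~\ref{lem:mass} gives~\eqref{eq:identity}.

The other claims are read off from~\eqref{eq:identity} and $K(0)=0$. If $L$ is integrable, then so is $R$, and $K(t)=\int_0^t(\frac14L-R)\,d\tau$. Every difference quotient of $K$ is then at most the corresponding average of $\frac14L$.
\end{proof}

\subsection{Consistency of SBTM}
\label{app:sbtm}
\begin{proof}[Proof of Proposition~\ref{prop:sbtm}]
Formula~\eqref{eq:char}, applied to $\rho$ and $v$, gives $\rho_t(X_t)\det\nabla X_t=\rho_0$. Thus $\rho_t=X_t\sharp\rho_0$, and~\eqref{eq:lagr} is Proposition~\ref{prop:main} after a change of variables. Taking the logarithm and then the gradient of the same formula gives
\[
[\nabla X_t]^\T G_t=\nabla\log\rho_0-\int_0^t[\nabla X_\tau]^\T(\nabla\nabla\cdot v_\tau)(X_\tau)\,d\tau .
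\]
Differentiating in $t$ and cancelling $[\nabla X_t]^\T$ yields the equation for $G_t$.

In case (i), the competitor $s^*$ produces the density $\rho^*$ and has zero loss, so $\int_0^TL\,dt=0$. In case (ii), varying $s_t$ by a smooth compactly supported field $\eta$ gives $\int_\Omega\eta\cdot D_t(s_t-g_t)\rho_t\,dx=0$, so $L=0$. In both cases Proposition~\ref{prop:main} gives $\rho=\rho^*$. The vanishing of the loss then means $|s-s^*|_D=0$, that is, $Ds=Ds^*$.
\end{proof}

\subsection{Models of arbitrary growth}
\label{app:growth}
This proof follows the usual scheme of truncation and cutoff, as in~\cite{BRS}. The truncation amounts to comparing $\rho$ with $\rho^*+\rho/N$, a form of the skew divergence.

\begin{proof}[Proof of Proposition~\ref{prop:growth}]
We may assume $\int_{t_0}^tL\,d\tau<\infty$. For $N\ge1$ and $r=\rho/\rho^*$, put
\[
\varphi(r)=-r\log(1+N/r),\qquad q=\frac{N}{N+r}\in(0,1),\qquad F=\rho^*\varphi(r).
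\]
Then $|F|\le N\rho^*$, $\varphi'=q+\log(1-q)$, and $r\varphi''=q^2$. Comparing power series in $q$ gives
\[
|\varphi'|/q\le-\log(1-q)=\log(1+N/r)\le\sqrt{N/r},
\]
so that $\rho\,(\varphi'/q)^2\le N\rho^*$. With $a=s^*-s$, the product rule gives, as in Appendix~\ref{app:main},
\[
\partial_tF+\nabla\cdot\big(Fv^*+\varphi'\rho\,Da\big)=q^2\rho\;a\cdot D(g-s-a).
\]
Let $\chi(x)=\chi_1(x/M)$, where $\chi_1:\R^d\to[0,1]$ is smooth, compactly supported, and equal to $1$ on the unit ball. Put $z=q\chi(g-s)+2(\varphi'/q)\nabla\chi$. Testing the last equation against $\chi^2$ and completing the square, we obtain
\[
\frac{d}{dt}\int\chi^2F\,dx-\int Fv^*\cdot\nabla(\chi^2)\,dx
=\int(q\chi a)\cdot D(z-q\chi a)\,\rho\,dx\le\frac14\int|z|_D^2\,\rho\,dx .
\]
Integrate over $[t_0,t]$ and let $M\to\infty$. The function $|Fv^*\cdot\nabla(\chi^2)|$ is at most a constant times $N\rho^*\mathbf 1_{\{|x|\ge M\}}$, so its integral tends to zero. In the seminorm $(\iint|\cdot|_D^2\,\rho)^{1/2}$, the first term of $z$ is at most $(\int_{t_0}^tL\,d\tau)^{1/2}$ and the second is $O(\sqrt N/M)$. Therefore
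\[
\int F_t\,dx\le\int F_{t_0}\,dx+\frac14\int_{t_0}^tL\,d\tau .
\]
Add $\log N$ to both sides. As $N\to\infty$, the integrable functions
\[
F+\rho\log N=\rho\log\frac{\rho}{\rho^*+\rho/N}
\]
increase to $\rho\log r$, and monotone convergence gives the first claim. If $L$ is integrable, it follows that $K(t)-\frac14\int_0^tL\,d\tau$ is finite and nonincreasing, which gives~\eqref{eq:rate} almost everywhere.
\end{proof}

\end{document}
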